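# Coin-Flip Learning Rates: How Far a Schedule Can Reduce the Heterogeneity Term of Quasi-Global Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi-global momentum (QG-DSGDm) was designed for decentralized learning on heterogeneous data. Yet its convergence bound has the same heterogeneity term as decentralized SGD. We show that a learning-rate schedule can shrink this term, and we determine by how much.

Let a shared coin choose in every iteration between two learning rates of ratio $R$. For a fixed momentum factor $\beta\in(0,1)$, a tuned buffer decay and lazy mixing matrices, the heterogeneity term is divided by $\Theta(R)$. This holds for smooth non-convex stochastic problems, also on time-varying directed networks. For large enough $R$, only the heterogeneity at the starting point enters the bound.

We also prove a lower bound on the lazy ring. For fixed $\beta$, no schedule of range $R$ that is chosen independently of the losses gains more than $O(R)$, as long as the heterogeneity term dominates the noiseless rate. Local momentum gains nothing from i.i.d. learning rates.

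## 1 Introduction

In decentralized learning, nodes take local gradient steps and average their models with their neighbors. When the local datasets differ, the gradient steps pull the models apart. Lin et al. (2021) proposed QG-DSGDm to counter this. Each node builds its momentum buffer from the movement of its own model, so only models are communicated.

Their experiments show a clear advantage over local momentum (DSGDm), but their Theorem 3.1 does not. To reach squared gradient norm $\epsilon$, it needs a number of iterations that includes the *heterogeneity term* $L\Delta\zeta/(\rho\epsilon^{3/2})$. Here $L$ is the smoothness constant, $\Delta$ the initial suboptimality, $\zeta$ the gradient dissimilarity and $\rho$ the mixing parameter. Decentralized SGD (DSGD) has the same term (Koloskova et al., 2020).

That theorem uses a constant learning rate, which hides one feature of the algorithm. The model moves in proportion to the learning rate $\eta_t$, while the buffer divides this movement by $\eta_t$. For i.i.d. learning rates the two operations do not cancel on average, because

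$$A:=\mathbb E[\eta_t]\,\mathbb E[1/\eta_t]>1 .$$

We show that this gap makes the buffer learn and cancel the bias of the local gradient. The heterogeneity is in effect divided by $K:=1+\beta(A-1)$.

| Method | Learning rates | Heterogeneity term, in units of $L\Delta\zeta/(\rho\epsilon^{3/2})$ |
|---|---|---|
| QG-DSGDm (Lin et al., 2021) | constant | $O(1)$ if $\beta/(1-\beta)\le\rho/21$ |
| DSGDm | any i.i.d. law | $\Omega(1)$ |
| QG-DSGDm | balanced i.i.d. law | $\Theta(1/K)$ |
| QG-DSGDm | best schedule of range $R$ | $\Theta(1/R)$ |
| QG-DSGDm | coin flip with $R\ge C_\beta L\Delta/\epsilon$ | absent |

*Table 1: Effect of the schedule. The last four rows are proved here, for fixed $\beta\in(0,1)$, tuned buffer decay and lazy mixing. The lower bounds are subject to the conditions of Theorem 4.1.*

- We prove a non-convex rate for QG-DSGDm with heterogeneity $\zeta/K$, for every $\beta<1$ and suitably slow buffer decay (Theorem 3.1). The update rule, memory and communication are unchanged.
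- We prove that, for fixed $\beta$, the factor $K$ is optimal for i.i.d. schedules. We also prove that the coin flip is optimal among all loss-independent schedules of the same range, including decaying, cyclic and irregular ones. Both statements hold while the heterogeneity term dominates the noiseless rate (Theorem 4.1, Corollary 4.2).
- We separate quasi-global from local momentum. Under i.i.d. schedules, DSGDm keeps the full heterogeneity term (Theorem 4.1).
- We show that without lazy mixing, or without slow buffer decay, the coin flip can make the local models diverge (Proposition 4.3).

## 2 Related Work

**Momentum on heterogeneous data.** Lin et al. (2021) is the closest work. DecentLaM (Yuan et al., 2021) also builds momentum from model differences, and its limiting bias is that of DSGD. Ghaderyan and Werner (2026) combine the quasi-global buffer with primal averaging. Their analysis uses a constant learning rate and keeps a bounded-heterogeneity term. Momentum Tracking (Takezawa et al., 2023) was introduced because the rate of QG-DSGDm depends on $\zeta$, and it removes that dependence by sending a second vector. Zaccone et al. (2025) show that classical momentum remains sensitive to heterogeneity under cyclic client participation, even with decaying step sizes. To our knowledge, the effect of fluctuating learning rates on the quasi-global buffer has not been studied.

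**Bias-corrected methods.** D² (Tang et al., 2018) and gradient tracking remove $\zeta$ by design. Alghunaim and Yuan (2022) prove a transient time of $O(n^3/\rho^2)$ for D² with $n$ nodes and a fixed, symmetric, positive semidefinite mixing matrix. Yau et al. (2024) give a primal-dual method for random networks. With gradient accumulation and several gossip rounds per update, gradient tracking is optimal up to logarithms on time-varying networks (Huang and Yuan, 2022). We do not improve on such multi-round methods. Our question is what QG-DSGDm itself can achieve.

**Randomized updates.** ProxSkip (Mishchenko et al., 2022) uses a shared coin to decide when to average. Like SCAFFOLD (Karimireddy et al., 2020), it updates a control variate by a model difference divided by the step size. Section 3.4 describes the connection. Zhang and Cutkosky (2024) use random step scalings for a different purpose, namely non-smooth centralized optimization.

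## 3 Method

### 3.1 Notation and Setting

We minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$. The columns of $X_t,M_t,G_t\in\mathbb R^{d\times n}$ are the local models, buffers and stochastic gradients. Their column means are $\bar x_t,\bar m_t,\bar g_t$. For $d\times n$ matrices we write $\|Z\|^2:=\frac1n\|Z\|_F^2$.

All nodes start at $x_0$, and $M_0=0$. With $\beta,\mu\in[0,1)$, QG-DSGDm is

$$
X_{t+1}=\big(X_t-\eta_t(\beta M_t+G_t)\big)W_t,\qquad
M_{t+1}=\mu M_t+(1-\mu)\frac{X_t-X_{t+1}}{\eta_t}. \tag{1}
$$

Dividing by the current learning rate is the convention of Lin et al. (2021, Appendix D.9). DSGDm instead uses $M_{t+1}=\beta M_t+G_t$ and $X_{t+1}=(X_t-\eta_tM_{t+1})W_t$. We use their error measure

$$\mathcal G_T:=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar x_t)\|^2 .$$

Let $H(x)$ be the matrix with columns $\nabla f_i(x)-\nabla f(x)$. Let $\zeta_0\ge\|H(x_0)\|$ and $\zeta\ge\sup_x\|H(x)\|$, where $\zeta=\infty$ is allowed. The symbol $\lesssim$ hides absolute constants, and a subscript $\beta$ marks constants that depend only on $\beta$. We write $\mathbb E_t$ for expectation given the past.

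### 3.2 QG-DSGDm with a Coin-Flip Learning Rate

Let the $\eta_t>0$ be i.i.d., common to all nodes, and each independent of the past. A shared random seed suffices. Set

$$\eta:=\mathbb E\eta_t,\qquad A:=\eta\,\mathbb E[1/\eta_t]\ge1,\qquad K:=1+\beta(A-1).$$

**A varying learning rate exposes heterogeneity: a linear example.** Take $d=1$, exact gradients and a fixed $W$. Let $W\phi=\lambda\phi$ with $\lambda<1$, $\phi\perp\mathbf 1$ and $\sum_i\phi_i^2=n$. Let $f_i(x)=-\zeta\phi_ix$. The expected disagreement $\delta_t=\mathbb E[X_t\phi]/n$ and the buffer component $m_t=-\mathbb E[M_t\phi]/n$ satisfy

$$
\begin{aligned}
\delta_{t+1}&=\lambda\delta_t+\lambda\eta(\beta m_t+\zeta),\\
m_{t+1}&=\mu m_t+(1-\mu)\big[\lambda(\beta m_t+\zeta)-(1-\lambda)A\delta_t/\eta\big].
\end{aligned} \tag{2}
$$

For $\lambda>0$, the fixed point has

$$
\delta=\frac{\lambda\eta}{1-\lambda}\cdot\frac{\zeta}{1+\beta\lambda(A-1)} .
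$$

With a constant rate, gossip and the gradient step cancel at equilibrium, and the buffer records nothing. With a varying rate, the models spread on large steps and contract on small ones. Division by $\eta_t$ gives the contractions more weight, so the buffer comes to oppose the local bias.

**The schedule.** We call an i.i.d. schedule *balanced* if $\eta_t$ and $1/\eta_t$ are each at most twice their mean, that is,

$$\eta/(2A)\le\eta_t\le2\eta .$$

The *coin flip of range $R\ge1$* takes the values $2\eta R/(R+1)$ and $2\eta/(R+1)$ with equal probability. It is balanced, with $A=(R+1)^2/(4R)$. Hence $\beta R/4\le K\le R$.

### 3.3 Convergence Analysis

The proofs for this section are in Appendix A.

**Assumption 1.**

- Each $f_i$ is $L$-smooth, and $f(x_0)-\inf f\le\Delta$.
- Given the past, the stochastic gradients are unbiased with variance at most $\sigma^2$. These $n$ gradients, $W_t$ and $\eta_t$ are conditionally independent.
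- Each $W_t$ is nonnegative and doubly stochastic. It satisfies $\mathbb E_t\|ZW_t\|^2\le(1-\rho)\|Z\|^2$ whenever $Z\mathbf 1=0$, where $\rho\in(0,1]$.
- Each $W_t$ is *lazy*: its diagonal entries are at least $2/3$.

The matrices may be non-symmetric and may change over time. Laziness needs no extra communication. Replacing any nonnegative doubly stochastic $W_t$ by $(2I+W_t)/3$ enforces it and, by convexity, reduces $\rho$ by at most a factor of $3$.

**Theorem 3.1 (Convergence under balanced schedules).** *There is an absolute constant $c>0$ with the following property. Let Assumption 1 hold and let $\beta\in[0,1)$. Run (1) with a balanced i.i.d. schedule such that*

$$\eta L\le c(1-\beta)\rho,\qquad \mu=1-\eta L/K .$$

*Then, for all $T\ge1$,*

$$
\mathcal G_T\lesssim\frac1{1-\beta}\Big(\frac{\Delta}{\eta T}+\frac{\eta L\sigma^2}{n}\Big)
+\frac1{(1-\beta)^2}\Big(\frac{\eta^2L^2\sigma^2}{\rho}+\frac{\eta^2L^2\zeta^2}{K^2\rho^2}+\frac{\eta L\zeta_0^2}{\rho^2T}\Big).
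$$

*If $K\ge\eta LT$, the term with $\zeta$ can be deleted, even when $\zeta=\infty$.*

**Corollary 3.2 (Iteration complexity).** *In this setting, let $\epsilon\le L\Delta$. A suitable $\eta$ gives $\mathcal G_T\le\epsilon$ with*

$$
T=O_\beta\Big(\frac{L\Delta\sigma^2}{n\epsilon^2}+\frac{L\Delta\sigma}{\sqrt\rho\,\epsilon^{3/2}}+\frac{L\Delta\zeta}{K\rho\,\epsilon^{3/2}}+\frac{L\Delta+\zeta_0\sqrt{L\Delta}}{\rho\,\epsilon}\Big). \tag{3}
$$

*If $K\ge C_\beta L\Delta/\epsilon$, the third term can be deleted.*

**Remark 3.3.** The first term retains linear speedup for every $R$. For fixed $\beta\in(0,1)$, a coin flip whose range is a large multiple of $L\Delta/\epsilon$ removes $\zeta$. Treating $L,\Delta,\sigma,\zeta_0$ as constants, the first term then dominates after $O(n^3/\rho^2)$ iterations. This is the transient time that Alghunaim and Yuan (2022) prove for D² on fixed symmetric networks, and here it holds on time-varying directed ones. For comparison, the $\sigma\epsilon^{-3/2}$ term proved for Momentum Tracking carries a factor $\rho^{-2}$.

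### 3.4 Connection with Other Methods

**Connection with ProxSkip.** Fix $\beta>0$ and let $R\to\infty$ in Theorem 3.1. On a large step the buffer is frozen, and the nodes perform DSGD with the corrected gradients $G_t+\beta M_t$. On a small step the nodes only gossip, and $\beta M_t$ increases by $2L(X_t-X_tW_t)$. This is a control-variate update of the ProxSkip type. The range $R$ therefore interpolates between a momentum method and a primal-dual method.

## 4 Understanding the Limits of Scheduling

### 4.1 A Matching Lower Bound

A schedule has *range $R$* if $\max_{t<T}\eta_t\le R\min_{t<T}\eta_t$. It may be deterministic or random. In this section the schedule, $\beta$ and $\mu$ may depend on $L,\Delta,\zeta,\epsilon,T$ and the network, but not otherwise on the losses.

We use either of two fixed networks with $n\ge3$ nodes:

- the lazy ring, with self-weight $2/3$ and neighbor weights $1/6$;
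- the matrix $\lambda I+(1-\lambda)\mathbf 1\mathbf 1^\top/n$, with $\lambda\in[2/3,1)$.

Both satisfy Assumption 1 with $\rho=1-\lambda^2$, where $\lambda$ is the second largest eigenvalue.

**Theorem 4.1 (Lower bound).** *There is an absolute constant $c>0$ with the following property. On either network, with any $\beta,\mu\in[0,1)$, consider one of these cases:*

- *(a) QG-DSGDm with any schedule of range $R$. Put $\kappa=R$.*
- *(b) QG-DSGDm with any i.i.d. schedule for which $\eta$ and $A$ are finite. Put $\kappa=K$.*
- *(c) DSGDm with any i.i.d. schedule of finite mean. Put $\kappa=1$.*

*Suppose $\zeta<\infty$, $\epsilon\le L\Delta/16$ and $\kappa\le c(1-\beta)^2\zeta/\sqrt\epsilon$. There are two one-dimensional convex problems with parameters $L,\Delta,\zeta$ and $\sigma=0$ such that $\mathcal G_T\le\epsilon$ on both implies*

$$T\ge c\,(1-\beta)^2\,\frac{L\Delta\zeta}{\kappa\,\rho\,\epsilon^{3/2}} .$$

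The proof is in Appendix B. The two problems do not depend on the schedule. The first forces the learning rates to have a large sum. The second turns disagreement between the nodes into an error of the average model.

**Corollary 4.2 (The coin flip is optimal).** *Fix $\beta\in(0,1)$ and let $\sigma=0$. Suppose $1\le R\le c_\beta\min\{\zeta,\sqrt{L\Delta}\}/\sqrt\epsilon$. On either network, the worst-case iteration complexity of QG-DSGDm, optimized over $\mu$ and all schedules of range $R$, is*

$$\Theta_\beta\Big(\frac{L\Delta\zeta}{R\rho\,\epsilon^{3/2}}\Big).$$

*Proof.* The lower bound is Theorem 4.1(a). For the upper bound, apply (3) to the coin flip, with $\zeta_0=\zeta$ and $K\ge\beta R/4$. The restriction on $R$ makes the last term of (3) no larger than the claimed bound. ∎

### 4.2 Lazy Mixing and Slow Buffer Decay

**Proposition 4.3 (Divergence).** *In example (2) with $\lambda\ne0$ and $\zeta>0$, the disagreement $\delta_t$ is unbounded if*

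$$1+\beta\lambda(A-1)<0\qquad\text{or}\qquad \lambda\big[\mu+(1-\mu)\beta\big(\lambda+(1-\lambda)A\big)\big]>1 .$$

*Proof.* Let $\chi$ be the monic characteristic polynomial of (2). Then

$$\chi(1)=(1-\lambda)(1-\mu)\big(1+\beta\lambda(A-1)\big),$$

and $\chi(0)$ is the left side of the second condition. So either condition gives a root of modulus greater than one. For large $|z|$,

$$\sum_{t\ge0}\delta_tz^{-t}=\frac{\lambda\eta\zeta\,z(z-\mu)}{(z-1)\chi(z)} .$$

That root is a pole of the right side, so $\delta_t$ cannot be bounded. ∎

A ring of even size with weights $1/3$ has the eigenvalue $-1/3$. There, $\beta=0.9$ and $R=16$ give divergence for every $\mu<1$. A lazy ring whose size is divisible by $3$ has the eigenvalue $1/2$. There, the default $\beta=\mu=0.9$ diverges at $R=100$. The coin flip should therefore be used together with lazy mixing and the choice of $\mu$ in Theorem 3.1.

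## Conclusion

With fixed $\beta$, lazy mixing and tuned buffer decay, the range of the learning rate controls the heterogeneity term of QG-DSGDm. A coin flip attains the best possible reduction while this term dominates, and a wide enough coin flip removes it. We do not determine the dependence on $1-\beta$ or whether the second term of (3) is tight. Our results are theoretical, and their effect on deep network training remains to be tested.

## Appendix A: Convergence Rate Proofs

**Parameters.** Set

$$\theta:=\eta L,\qquad a:=1-\mu=\theta/K,\qquad b_t:=\beta a/\eta_t,\qquad b:=\mathbb Eb_t=\beta aA/\eta .$$

The schedule is balanced and $\beta A\le K$, so

$$
\mathbb E\eta_t^2\le2\eta^2,\qquad |b_t-b|\le b\le L,\qquad
\mathbb E[(b_t-b)\eta_t]=-\beta a(A-1)=-(\theta-a). \tag{4}
$$

For a sequence $Z_t$, write $S(Z):=\sum_{t<T}\mathbb E\|Z_t\|^2$. All such sums below are finite, because gradients grow at most linearly and $\eta_t$ and $1/\eta_t$ are bounded.

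**Virtual sequence.** We measure heterogeneity at a slowly moving point $z_t$, defined by

$$z_0=x_0,\qquad e_t:=\bar x_t-z_t,\qquad z_{t+1}=z_t+\theta e_t,\qquad H_t:=H(z_t).$$

Then $H_{t+1}$ is determined by the past at time $t$, and $\|H_{t+1}-H_t\|\le\theta L\|e_t\|$.

Let $P=I-\mathbf 1\mathbf 1^\top/n$, which commutes with $W_t$. Define

$$D_t:=X_tP,\qquad J_t:=D_t-D_{t+1},\qquad C_t:=\beta M_tP .$$

Decompose $G_tP=H_t+B_t+\Xi_t$, where $\Xi_t=(G_t-\mathbb E_tG_t)P$. Then $\mathbb E_t\|\Xi_t\|^2\le\sigma^2$, and smoothness gives $\|B_t\|\le L\|D_t\|+L\|e_t\|$. With $Q_t:=C_t+H_t+B_t$, the update (1) implies

$$
D_{t+1}=\big(D_t-\eta_t(Q_t+\Xi_t)\big)W_t,\qquad C_{t+1}=(1-a)C_t+b_tJ_t. \tag{5}
$$

Finally, set $\Phi:=S(Q)+\rho\sigma^2T$.

**Lemma A.1 (Lazy mixing).** *Let $W$ be nonnegative, doubly stochastic and lazy, and let $\theta\in[0,1]$. Then*

$$\|ZW\|^2+2\|Z-ZW\|^2\le\|Z\|^2,\qquad \|Z-\theta ZW\|\le(1-\theta/3)\|Z\| .$$

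*Proof.* The matrix $V=3W-2I$ is nonnegative and doubly stochastic, so $\|ZV\|\le\|Z\|$. The first claim follows from $Z-ZV=3(Z-ZW)$ and the identity

$$\|ZW\|^2=\tfrac23\|Z\|^2+\tfrac13\|ZV\|^2-\tfrac29\|Z-ZV\|^2 .$$

The second follows from $Z-\theta ZW=(1-2\theta/3)Z-(\theta/3)ZV$. ∎

**Lemma A.2 (Consensus error).** *We have $S(D)\le48\eta^2\Phi/\rho^2$ and $S(J)\le24\eta^2\Phi/\rho$.*

*Proof.* Let $Y=D_t-\eta_t(Q_t+\Xi_t)$. It satisfies $Y\mathbf 1=0$ and is conditionally independent of $W_t$. Averaging the mixing assumption with the first inequality of Lemma A.1 gives

$$\mathbb E_t\|YW_t\|^2+\mathbb E_t\|Y-YW_t\|^2\le(1-\rho/2)\,\mathbb E_t\|Y\|^2 .$$

By Young's inequality and (4),

$$\mathbb E_t\|Y\|^2\le(1+\rho/4)\|D_t\|^2+10\eta^2\|Q_t\|^2/\rho+2\eta^2\sigma^2 .$$

Also $\frac12\|J_t\|^2\le\|Y-YW_t\|^2+\eta_t^2\|Q_t+\Xi_t\|^2$. Together these give

$$
\mathbb E_t\|D_{t+1}\|^2+\tfrac12\mathbb E_t\|J_t\|^2\le(1-\rho/4)\|D_t\|^2+\frac{12\eta^2}{\rho}\big(\|Q_t\|^2+\rho\sigma^2\big).
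$$

Sum over $t<T$ and use $D_0=0$. ∎

**Bounding the corrected gradients.** The next lemma is where the random learning rate helps. Adding a multiple of the consensus error to a dual variable is a standard device for primal-dual methods (see Alghunaim and Yuan, 2022). Here the contraction comes from the negative covariance in (4).

**Lemma A.3 (The buffer cancels heterogeneity).** *If $\theta/\rho$ is below a small absolute constant, then*

$$\Phi\lesssim\zeta_0^2/\theta+T\zeta^2/K^2+\rho\sigma^2T+L^2S(e).$$

*If also $K\ge\theta T$, the term with $\zeta$ can be deleted.*

*Proof.* Let $Z_t:=C_t+H_t+bD_t$, so that $\|Z_0\|\le\zeta_0$. By (5),

$$Z_{t+1}=Z_t-aC_t+(b_t-b)J_t+H_{t+1}-H_t. \tag{6}$$

We have $J_t=D_t(I-W_t)+\eta_t(Q_t+\Xi_t)W_t$. Conditional independence and (4) therefore give

$$\mathbb E_t[(b_t-b)J_t]=-(\theta-a)\,Q_t\,\mathbb E_tW_t .$$

The matrix $V_t:=\big(aI+(\theta-a)\mathbb E_tW_t\big)/\theta$ is nonnegative, doubly stochastic and lazy. Substitute $C_t=Q_t-H_t-B_t$ and $Q_t=Z_t+B_t-bD_t$ into (6). This yields

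$$\mathbb E_tZ_{t+1}=Z_t-\theta Z_tV_t+\theta U_t,$$

where

$$U_t:=(bD_t-B_t)V_t+\frac{H_t+B_t}{K}+\frac{H_{t+1}-H_t}{\theta}.$$

The bounds above imply $\|U_t\|\le3L\|D_t\|+3L\|e_t\|+\|H_t\|/K$.

Given the past, the only random term in (6) is $(b_t-b)J_t$. The conditional variance of $Z_{t+1}$ is thus at most $L^2\mathbb E_t\|J_t\|^2$. Lemma A.1 and convexity of the square give

$$\mathbb E_t\|Z_{t+1}\|^2\le(1-\theta/3)\|Z_t\|^2+3\theta\|U_t\|^2+L^2\mathbb E_t\|J_t\|^2 .$$

Summing,

$$S(Z)\le3\zeta_0^2/\theta+9S(U)+3L^2S(J)/\theta .$$

Since $\|Q_t\|\le\|Z_t\|+2L\|D_t\|+L\|e_t\|$, we obtain

$$\Phi\lesssim\frac{\zeta_0^2}\theta+\frac{S(H)}{K^2}+\rho\sigma^2T+L^2S(e)+L^2S(D)+\frac{L^2S(J)}\theta .$$

By Lemma A.2, the last two terms total at most $(48\theta^2/\rho^2+24\theta/\rho)\Phi$, so they are absorbed by the left side. The first claim now follows from $S(H)\le T\zeta^2$.

For the second claim, use $\|H_t\|\le\zeta_0+\theta L\sum_{j<t}\|e_j\|$. By Cauchy–Schwarz,

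$$S(H)\le2T\zeta_0^2+2\theta^2T^2L^2S(e).$$

If $K\ge\theta T$, then also $K^2\ge\theta T$ because $K\ge1$. Hence $S(H)/K^2\le2\zeta_0^2/\theta+2L^2S(e)$. ∎

**Average parameters.** Let $v_t:=\beta\bar m_t+\mathbb E_t\bar g_t$ and $\xi_t:=\bar g_t-\mathbb E_t\bar g_t$, so that $\mathbb E_t\|\xi_t\|^2\le\sigma^2/n$. Averaging (1) over the nodes gives

$$
\begin{aligned}
\bar x_{t+1}&=\bar x_t-\eta_t(v_t+\xi_t),\\
\bar m_{t+1}&=(1-a)\bar m_t+a(v_t+\xi_t),\\
e_{t+1}&=(1-\theta)e_t-\eta_t(v_t+\xi_t).
\end{aligned}
$$

**Lemma A.4 (Progress of the average).** *Let $\nu:=\theta\sigma^2T/n$ and suppose $\theta\le(1-\beta)/4$. Then*

$$L^2S(e)\le2S(v)+2\nu,\qquad T\mathcal G_T\lesssim S(v)+\nu+L^2S(D),$$

$$S(v)\lesssim\frac{\Delta/\eta+\nu}{1-\beta}+\frac{L^2S(D)}{(1-\beta)^2}. \tag{7}$$

*Proof.* Convexity of the square and (4) give

$$
\begin{aligned}
\mathbb E_t\|e_{t+1}\|^2&\le(1-\theta)\|e_t\|^2+2\eta^2\|v_t\|^2/\theta+2\eta^2\sigma^2/n,\\
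\mathbb E_t\|\bar m_{t+1}\|^2&\le(1-a)\|\bar m_t\|^2+a\|v_t\|^2+a^2\sigma^2/n .
\end{aligned}
$$

Summing the first line proves the bound on $S(e)$. Summing the second, with $a\le\theta$, gives $S(\bar m)\le S(v)+\nu$.

By smoothness, $\|\nabla f(\bar x_t)-(v_t-\beta\bar m_t)\|\le L\|D_t\|$. This proves the bound on $T\mathcal G_T$. It also gives

$$
\langle\nabla f(\bar x_t),v_t\rangle\ge\|v_t\|^2-\frac\beta2\big(\|\bar m_t\|^2+\|v_t\|^2\big)-\frac{1-\beta}4\|v_t\|^2-\frac{L^2\|D_t\|^2}{1-\beta}.
$$

Insert this into the descent inequality

$$\mathbb E_tf(\bar x_{t+1})\le f(\bar x_t)-\eta\langle\nabla f(\bar x_t),v_t\rangle+\eta\theta\big(\|v_t\|^2+\sigma^2/n\big).$$

Summing and using $S(\bar m)\le S(v)+\nu$, we find

$$\Big(\tfrac34(1-\beta)-\theta\Big)S(v)\le\frac\Delta\eta+\frac32\nu+\frac{L^2S(D)}{1-\beta}.$$

This implies (7). ∎

**Proof of Theorem 3.1.** Lemmas A.2 and A.3 and the bound on $S(e)$ give

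$$
L^2S(D)\lesssim\frac{\theta^2}{\rho^2}\Big(\frac{\zeta_0^2}\theta+\frac{T\zeta^2}{K^2}+\rho\sigma^2T+S(v)+\nu\Big). \tag{8}
$$

Substitute (8) into (7). Since $\theta\le c(1-\beta)\rho$, the resulting coefficient of $S(v)$ on the right is at most $1/2$ for small $c$. Hence

$$
S(v)\lesssim\frac{\Delta/\eta+\nu}{1-\beta}+\frac{\theta^2}{(1-\beta)^2\rho^2}\Big(\frac{\zeta_0^2}\theta+\frac{T\zeta^2}{K^2}+\rho\sigma^2T\Big).
$$

By (8) and Lemma A.4, the same bound holds for $T\mathcal G_T$. Dividing by $T$ proves the theorem. If $K\ge\theta T$, the $\zeta$ term is absent throughout. ∎

**Proof of Corollary 3.2.** For a small enough $c_\beta$ and a large enough $C'_\beta\ge1$, take

$$
\theta=c_\beta\min\Big\{\rho,\ \frac{n\epsilon}{\sigma^2},\ \frac{\sqrt{\rho\epsilon}}\sigma,\ \frac{K\rho\sqrt\epsilon}\zeta,\ \frac{\rho\sqrt{L\Delta}}{\zeta_0}\Big\},\qquad
T=\Big\lceil\frac{C'_\beta L\Delta}{\theta\epsilon}\Big\rceil .
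$$

Each of the five terms in Theorem 3.1 is then at most $\epsilon/5$. Moreover $\theta T\le2C'_\beta L\Delta/\epsilon$. So if $K\ge2C'_\beta L\Delta/\epsilon$, the fourth entry of the minimum can be omitted. ∎

## Appendix B: Lower Bound Proofs

We prove Theorem 4.1. Throughout, $d=1$, $x_0=0$ and gradients are exact.

**The network.** On both networks, $\phi_i=\cos(2\pi i/n)$ is an eigenvector with eigenvalue $\lambda\ge1/2$. It satisfies $\phi\perp\mathbf 1$, $|\phi_i|\le1$ and $\sum_i\phi_i^2=n/2$. Put $s:=1-\lambda$, so that $s\le\rho$.

**The schedule.** If the schedule in case (a) is random, the sum of its errors on the two problems has expectation at most $2\epsilon$. Some realization therefore has error at most $2\epsilon$ on both. So we may take the schedule in (a) to be deterministic, provided we only assume $\mathcal G_T\le2\epsilon$. We make this weaker assumption in all three cases.

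In cases (b) and (c), all first moments below are finite. This follows by induction from the independence of $\eta_t$ and the linear growth of the gradients.

Let $h_t=\eta_t$ in case (a), and $h_t=\eta$ in cases (b) and (c). Let $h_+$ and $h_-$ be the maximum and minimum of $h_t$ over $t<T$. Define

$$\ell:=\sum_{t<T/2}h_t,\qquad\Omega:=\frac{h_+}{1-\beta}.$$

In every case $h_+\le\kappa h_-$, and hence

$$\frac{\ell}{1-\beta}\le\Omega T\le\frac{2\kappa\ell}{1-\beta}. \tag{9}$$

**Influence weights.** For a scalar sequence $y$, let

$$(\mathcal My)_t:=(1-\mu)\sum_{j<t}\mu^{t-1-j}y_j .$$

In case (c) we set $\mu=0$, so that $\mathcal M$ is a unit delay.

For $0\le q\le\beta$, the operator $\mathcal R_q:=(I-q\mathcal M)^{-1}=\sum_kq^k\mathcal M^k$ is a convolution. Its kernel $r^q$ is nonnegative and nondecreasing in $q$. It has $r_0^q=1$ and total mass $1/(1-q)$. For $t<\tau\le T$, define

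$$\omega_t^\tau(q):=\sum_{j=t}^{\tau-1}h_jr^q_{j-t},\qquad\omega^\tau_t:=\omega_t^\tau(\beta).$$

Then

$$
\sum_{j<\tau}h_j(\mathcal R_qy)_j=\sum_{t<\tau}\omega_t^\tau(q)\,y_t,\qquad h_t\le\omega_t^\tau(q)\le\omega_t^\tau\le\Omega. \tag{10}
$$

The weights are nondecreasing in $\tau$. If $h_t$ is constant, they are also nonincreasing in $t$.

For both algorithms, $\bar d_t:=(\bar x_t-\bar x_{t+1})/\eta_t$ satisfies $\bar d=\beta\mathcal M\bar d+\bar g$. Thus $\bar d=\mathcal R_\beta\bar g$, and $\bar d_t$ is independent of $\eta_t$. By (10),

$$\mathbb E\bar x_\tau=-\sum_{t<\tau}\omega_t^\tau\,\mathbb E\bar g_t. \tag{11}$$

**First problem.** Let $x^\circ=\Delta/(8\sqrt\epsilon)$. Give every node the same loss $f$, with

$$f'(x)=-4\sqrt\epsilon+L\max\{x-x^\circ,0\}.$$

It is convex and $L$-smooth, and $f(0)-\min f=\Delta/2+8\epsilon/L\le\Delta$.

**Lemma B.1 (The steps must add up).** *If $\mathcal G_T\le2\epsilon$ on the first problem, then $T\ge8$ and*

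$$\ell\ge\frac{(1-\beta)\Delta}{64\epsilon}\ge\frac{1-\beta}{4L}.$$

*Proof.* The term $t=0$ gives $\mathcal G_T\ge16\epsilon/T$, so $T\ge8$.

All nodes agree at all times. Until the iterate passes $x^\circ$, its gradient is $-4\sqrt\epsilon$. During that time $\bar d=\mathcal R_\beta\bar g$ shows that step $t$ has length at most $4\sqrt\epsilon\,\eta_t/(1-\beta)$.

By Markov's inequality, $\sum_{t<T/2}\eta_t\le2\ell$ with probability at least $1/2$. Suppose $\ell<(1-\beta)\Delta/(64\epsilon)$. On that event, all iterates with $t<T/2$ lie below $x^\circ$. This gives $\mathcal G_T\ge\frac12\cdot\frac12\cdot16\epsilon=4\epsilon$, a contradiction. The second inequality uses $\epsilon\le L\Delta/16$. ∎

**Second problem.** Let

$$f'(x)=\frac L4\big(3x+|x|\big),\qquad f_i(x)=f(x)-\zeta\phi_ix .$$

These losses are convex and $L$-smooth, their dissimilarity is at most $\zeta$, and $x_0$ minimizes $f$. Define

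$$p_t:=\frac1n\sum_i\mathbb E|x_{i,t}|,\qquad\delta_t:=\frac{\mathbb E[X_t\phi]}n,\qquad\gamma_t:=-\frac{\mathbb E[G_t\phi]}n .$$

Directly from the definitions,

$$
|\delta_t|\le p_t,\qquad\gamma_t\ge\frac\zeta2-Lp_t,\qquad\mathbb E\bar g_t=\frac L4\big(3\,\mathbb E\bar x_t+p_t\big). \tag{12}
$$

**Lemma B.2 (Disagreement must build up).** *On the second problem, for all $\tau<T$,*

$$\frac\zeta4\sum_{t<\tau}h_t\le p_\tau+\Big(L+\frac{s\kappa}{h_+}\Big)\sum_{t<\tau}\omega_t^\tau p_t .$$

*Proof.* Put $u_t:=(\delta_{t+1}-\delta_t)/h_t$, so that $\sum_{t<\tau}h_tu_t=\delta_\tau\le p_\tau$.

For QG-DSGDm, also put $w_t:=\frac1n\mathbb E[(X_{t+1}-X_t)\phi/\eta_t]$. Then $\mathbb E[M_t\phi]/n=-(\mathcal Mw)_t$. Multiplying (1) by $\phi$ and taking expectations gives

$$
u_t=\lambda\big(\beta(\mathcal Mw)_t+\gamma_t\big)-\frac{s\delta_t}{h_t},\qquad
w_t=\lambda\big(\beta(\mathcal Mw)_t+\gamma_t\big)-s\,\mathbb E[1/\eta_t]\,\delta_t .
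$$

*Case (a).* Here $w=u$, so $u=\mathcal R_{\lambda\beta}(\lambda\gamma-s\delta/h)$. By (10),

$$\delta_\tau=\sum_{t<\tau}\omega^\tau_t(\lambda\beta)\Big(\lambda\gamma_t-\frac{s\delta_t}{h_t}\Big).$$

By (12), $\lambda\ge1/2$ and $1/h_t\le\kappa/h_+$, the bracket is at least $\zeta/4-(L+s\kappa/h_+)p_t$. The weight bounds in (10) give the claim.

*Case (b).* Here $w=u-s(A-1)\delta/\eta$, so

$$u=\mathcal R_{\lambda\beta}\Big(\lambda\gamma-\frac s\eta\,\delta-\frac{\lambda\beta s(A-1)}\eta\,\mathcal M\delta\Big).$$

The weights are nonincreasing in $t$, and $\mathcal M$ has a nonnegative kernel of mass one. Therefore

$$\sum_{t<\tau}\omega_t^\tau\,|(\mathcal M\delta)_t|\le\sum_{t<\tau}\omega^\tau_tp_t .$$

The argument of case (a) now applies. The two $\delta$ terms have total coefficient at most $s(1+\beta(A-1))/\eta=s\kappa/h_+$.

*Case (c).* The DSGDm update gives $u=\lambda\mathcal R_\beta\gamma-s\delta/\eta$. Hence

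$$\delta_\tau=\lambda\sum_{t<\tau}\omega^\tau_t\gamma_t-s\sum_{t<\tau}\delta_t .$$

The claim follows from (12) and $\omega_t^\tau\ge\eta$. ∎

**Proof of Theorem 4.1.** Assume $\mathcal G_T\le2\epsilon$ on both problems. On the second problem $|f'(x)|\ge L|x|/2$, so Cauchy–Schwarz gives

$$\sum_{t<T}\mathbb E|\bar x_t|\lesssim T\sqrt\epsilon/L .$$

Since $T\ge8$, each of the intervals $[T/2,3T/4)$ and $[3T/4,T)$ contains at least $T/8$ integers. Choose $\tau'$ in the second interval with $\mathbb E|\bar x_{\tau'}|\lesssim\sqrt\epsilon/L$. By (11) and (12),

$$
\Pi:=\sum_{t<\tau'}\omega_t^{\tau'}p_t\le\frac4L\,\mathbb E|\bar x_{\tau'}|+3\Omega\sum_{t<T}\mathbb E|\bar x_t|\lesssim\frac{\Omega T\sqrt\epsilon}L .
$$

The last step uses $\Omega T\ge1/(4L)$, which follows from (9) and Lemma B.1.

All weights in $\Pi$ are at least $h_+/\kappa$. So some $\tau\in[T/2,3T/4)$ has $p_\tau\le8\kappa\Pi/(Th_+)$. Apply Lemma B.2 at this $\tau$, using $\omega^\tau_t\le\omega^{\tau'}_t$:

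$$
\frac{\zeta\ell}4\le\Big(L+\frac{\kappa(s+8/T)}{h_+}\Big)\Pi
\lesssim\Omega T\sqrt\epsilon+\frac{\kappa\sqrt\epsilon}{(1-\beta)L}+\frac{\kappa sT\sqrt\epsilon}{(1-\beta)L}.
$$

Now use the hypothesis $\kappa\sqrt\epsilon\le c(1-\beta)^2\zeta$. By (9), the first term on the right is at most $2c\zeta\ell$. By Lemma B.1, the second is at most $4c\zeta\ell$. For small $c$, both are absorbed by the left side. Using Lemma B.1 again and $s\le\rho$, we conclude

$$
T\gtrsim\frac{(1-\beta)L\zeta\ell}{\kappa s\sqrt\epsilon}\ge\frac{(1-\beta)^2L\Delta\zeta}{64\,\kappa\rho\,\epsilon^{3/2}} .
$$

∎
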